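# A Short Proof that Approximations of Recursive Concepts Can Be Learned in a Set-Driven, Consistent and Conservative Way

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper deals with learning indexable concept classes from positive data when the final hypothesis may contain finitely many anomalies. Lange, Grieser and Zeugmann proved that, in this setting, set-driven learners and consistent conservative learners are as powerful as unrestricted ones.

A short, self-contained proof is given. It uses one hypothesis space and one learner, which meets all three requirements at once. The learner outputs the first hypothesis that contains the data and agrees with them up to its own index.

The same learner gives short proofs of two further results. Behaviorally correct learning with finitely many anomalies is stronger than learning in the limit, and set-driven learning coincides with consistent conservative learning under every *a priori* bound on the number of anomalies.

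## 1 Introduction

In Gold's [9] model of learning in the limit, a machine reads examples of an unknown concept and has to settle on a description of it. Angluin [1] developed the theory for *indexable* classes, i.e., classes having an enumeration with uniformly decidable membership (cf. Lange, Zeugmann and Zilles [15] for a survey). Following Blum and Blum [5] and Case and Lynes [6], one may allow the final description to err on finitely many points, called *anomalies*.

Three requirements on a learner are particularly natural. A *set-driven* learner ignores the order and multiplicity of the examples. A *consistent* learner only outputs hypotheses containing all examples seen. A *conservative* learner keeps a hypothesis until an example refutes it. Without anomalies, set-driven and conservative learners for indexable classes are equally powerful, and both are weaker than unrestricted learners (cf. Lange and Zeugmann [14]). The main theorem of Lange, Grieser and Zeugmann [13] (their Theorems 4 and 7 and Corollary 8) says that finitely many anomalies close this gap:

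$$Sdr^*Txt \;=\; c\text{-}Consv^*Txt \;=\; Consv^*Txt \;=\; Lim^*Txt .$$

The last equality alone is easy, since a learner that always contradicts its data is vacuously conservative. For the others, the proof in [13] starts from the tell-tale characterization of Tabe and Zeugmann [17]. It builds a set-driven learner (Theorem 6), normalizes it (Lemma 1), and simulates the result conservatively (Theorem 5). This takes four machines and three hypothesis spaces, and each of the two theorems needs separate convergence arguments for finite and infinite targets. We know of no other proof in the literature.

The present paper goes from an unrestricted learner to the desired one in a single step. An index $i$ *fits* the data if the $i$-th hypothesis contains them and all of its elements up to $i$ have been seen. Our learner outputs the least fitting index. One chain of inclusions shows both that it is conservative and that it converges. The given learner is needed only to define the hypotheses. No tell-tale characterization and no intermediate learner is used.

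The ingredients have the following origins. Choosing the least hypothesis that contains the data and whose finite witness has appeared is Angluin's [1] method. Enlarging the witnesses to make this method conservative is done in [14] and in the proof of Theorem 23 in [13]. Our initial segments are a variant of that device. Stabilizing sequences are due to Blum and Blum [5], and bounded tests for them appear in Fulk [8]. Cutting a hypothesis down to a finite set when a test fails is taken from Theorems 5 and 6 in [13]. It is related to the "poisoning" of hypotheses (cf. Kötzing and Palenta [12], Berger *et al.* [4]). For recursively enumerable hypotheses, Kinber and Stephan [11] showed that set-driven learners can be made conservative. Our contribution is to let the index of a hypothesis determine its witness, so that the successive simulations become unnecessary.

Proposition 1(1), Lemma 1 and Theorem 1 form the complete proof of the main theorem. Afterwards we derive the remaining relations of [13] between the models of learning from text with finitely many anomalies, and we treat the case of a bounded number of anomalies.

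## 2 Preliminaries

### 2.1 Notation

Let $\mathbb N=\{0,1,2,\dots\}$, and let $\langle\cdot,\cdot\rangle$ be Cantor's pairing function; note that $\langle x,y\rangle\ge x,y$. For $A\subseteq\mathbb N$ and $n\in\mathbb N$, put $A{\restriction}n=A\cap\{0,\dots,n\}$. For $a\in\mathbb N$, $A=^aB$ means that the symmetric difference $A\triangle B$ has at most $a$ elements, and $A=^*B$ means that it is finite. The symbol $\subset$ denotes proper inclusion.

A *concept* is a non-empty subset of $\mathbb N$. A *hypothesis space* is a sequence $(h_i)_{i\in\mathbb N}$ of concepts for which "$x\in h_i$" is decidable uniformly in $i$ and $x$. A class $\mathcal C$ is *indexable* if it consists exactly of the members of such a sequence, which is then called an *indexing* of $\mathcal C$. The indexable classes form the collection $\mathcal{IC}$.

In [13], the learning domain may be any recursively enumerable set. Taking $\mathbb N$ loses nothing. An infinite domain is in effective bijection with $\mathbb N$. Over a finite domain, Theorems 1 and 4 below are witnessed by the learner that guesses exactly the set of examples seen.

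### 2.2 Models of Learning

A *text* for a concept $c$ is an infinite sequence $t$ whose entries are exactly the elements of $c$. Its first $y+1$ entries form the sequence $t_y$. We write $Seq(A)$ for the set of finite sequences over $A$, $content(\sigma)$ for the set of entries of $\sigma$, $|\sigma|$ for its length, and $\diamond$ for concatenation.

An *inductive inference machine* (IIM) is an algorithm that maps non-empty finite sequences to numbers or to the symbol "?". As in [13], an IIM for a class $\mathcal C$ must be defined on all initial segments of texts for concepts in $\mathcal C$. It may diverge elsewhere.

**Definition 1 (Gold [9], Bārzdiņš [3], Case and Lynes [6]).** *Let $\mathcal C\in\mathcal{IC}$, let $\mathcal H=(h_i)_{i\in\mathbb N}$ be a hypothesis space, let $a\in\mathbb N\cup\{*\}$, and let $M$ be an IIM. The following conditions refer to all $c\in\mathcal C$ and all texts $t$ for $c$.*

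1. *$M$ **$Lim^aTxt_{\mathcal H}$-learns** $\mathcal C$ iff it converges on $t$ to a number $e$ with $h_e=^ac$, i.e., $M(t_y)=e$ for almost all $y$.*
2. *$M$ **$Fin^aTxt_{\mathcal H}$-learns** $\mathcal C$ iff, in addition, it never changes its output on $t$ after first outputting a number.*
3. *$M$ **$Bc^aTxt_{\mathcal H}$-learns** $\mathcal C$ iff, for almost all $y$, $M(t_y)$ is a number $e$ with $h_e=^ac$.*

**Definition 2 (Wexler and Culicover [18], Gold [9], Angluin [1]).** *Let $t,t'$ range over the texts for concepts in $\mathcal C$, and let $y,z,e$ range over $\mathbb N$. An IIM $M$ is*

1. ***set-driven** iff $content(t_y)=content(t'_z)$ implies $M(t_y)=M(t'_z)$,*
2. ***consistent** iff $M(t_y)=e$ implies $content(t_y)\subseteq h_e$,*
3. ***conservative** iff $M(t_y)=e$ and $content(t_{y+1})\subseteq h_e$ imply $M(t_{y+1})=e$.*

The types $Lim^aTxt$, $Fin^aTxt$ and $Bc^aTxt$ consist of the indexable classes learnable in the respective sense in some hypothesis space. Restricting $Lim^aTxt$ to set-driven IIMs gives $Sdr^aTxt$, and restricting it to conservative IIMs gives $Consv^aTxt$. The prefix $c$- adds consistency. The superscript $0$ is omitted.

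A non-empty $\sigma\in Seq(c)$ is *stabilizing* for $M$ on $c$ if $M(\sigma\diamond\tau)=M(\sigma)$ for all $\tau\in Seq(c)$. We need one classical fact, and include its proof.

**Proposition 1 (Blum and Blum [5]; cf. Jain *et al.* [10]).** *Let $c\in\mathcal C$.*

1. *If $M$ $Lim^aTxt_{\mathcal H}$-learns $\mathcal C$, then there is a stabilizing sequence for $M$ on $c$.*
2. *If $M$ $Bc^aTxt_{\mathcal H}$-learns $\mathcal C$, then there is a non-empty $\sigma\in Seq(c)$ such that, for all $\tau\in Seq(c)$, $M(\sigma\diamond\tau)$ is a number $e$ with $h_e=^ac$.*

*Proof.* Suppose not. Then every non-empty sequence in $Seq(c)$ has an extension in $Seq(c)$ on which the output of $M$ is different (in case (1)) or wrong (in case (2)). Alternate between appending the next entry of a fixed text for $c$ and passing to such an extension. This produces a text for $c$ on which $M$ fails. □

## 3 Learning from Text with Anomalies

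We begin with the learner. It depends only on the hypothesis space.

**Definition 3.** *Let $(h_i)_{i\in\mathbb N}$ be a hypothesis space. An index $i$ **fits** a set $A$ iff $h_i{\restriction}i\subseteq A\subseteq h_i$.*

**IIM $N$:** "On input $t_y$, output the least index that fits $content(t_y)$."

**Lemma 1.** *Suppose that every non-empty finite set is fitted by some index. Then $N$ is total, set-driven, consistent and conservative. If some index fits a concept $c$, then on every text for $c$, $N$ converges to an index that fits $c$.*

*Proof.* It is decidable whether an index fits a given finite set. Hence $N$ is total and computable. It is set-driven and consistent by definition. The rest follows from this observation.

(∗) *If $i$ fits $F$ and $F\subseteq G\subseteq h_i$, then every $k\le i$ that fits $G$ also fits $F$.*

Indeed,
$$h_k{\restriction}k\;\subseteq\;G{\restriction}i\;\subseteq\;h_i{\restriction}i\;\subseteq\;F\;\subseteq\;G\;\subseteq\;h_k .$$

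Suppose $N$ outputs $i$ on data $F$, and the data grow to $G\subseteq h_i$. Then $i$ fits $G$, and by (∗) no smaller index does. So $N$ is conservative.

Now let $i$ fit $c$, and let $t$ be a text for $c$. Once all elements of $h_i{\restriction}i$ have appeared, $i$ fits the data forever. From then on the outputs of $N$ are at most $i$, and by (∗) they never decrease. Thus they converge to some $k$. Since $k$ fits $content(t_y)$ for almost all $y$, it fits $c$. □

### 3.1 The Case of Finitely Many Anomalies

It remains to find a hypothesis space in which fitting indices exist and are correct. We take one hypothesis for each guess of a concept and a stabilizing sequence, and cut it off when the guess is refuted.

**Theorem 1.** *Every class in $Lim^*Txt$ is $Lim^*Txt$-learnable by a total IIM that is simultaneously set-driven, consistent and conservative. In particular,*
$$Sdr^*Txt=c\text{-}Sdr^*Txt=c\text{-}Consv^*Txt=Consv^*Txt=Lim^*Txt .$$

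*Proof.* Let $M$ $Lim^*Txt$-learn $\mathcal C$ with respect to the hypothesis space $(g_e)_{e\in\mathbb N}$. Let $c_1,c_2,\dots$ be an indexing of $\mathcal C$, and put $c_0=\emptyset$.

Number all pairs $(j,\sigma)$, where $j\in\mathbb N$ and $\sigma\in Seq(\mathbb N)$ is non-empty, effectively and bijectively, such that no entry of $\sigma$ exceeds the number of the pair. Iterated Cantor pairing of $j$, $|\sigma|-1$ and the entries of $\sigma$ does this.

Let $i$ be the number of $(j,\sigma)$. If $content(\sigma)\not\subseteq c_j$, put $h_i=content(\sigma)$. Otherwise, let $h_i$ consist of $content(\sigma)$ and all $x\in c_j$ that pass the following test.

(α) *$M(\sigma\diamond\tau)=M(\sigma)$ for all $\tau\in Seq(c_j{\restriction}x)$ with $|\tau|\le x+1$.*

The test runs $M$ on finitely many initial segments of texts for $c_j\in\mathcal C$, so it is decidable. Hence $\mathcal H=(h_i)_{i\in\mathbb N}$ is a hypothesis space.

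**Claim 1.** *Every non-empty finite set and every $c\in\mathcal C$ equals some $h_i$, and is therefore fitted by $i$.*

The pair $(0,\sigma)$ yields $content(\sigma)$. For $c=c_j$, take a stabilizing sequence $\sigma$ for $M$ on $c$ (cf. Proposition 1). Then every $x\in c$ passes (α), so $(j,\sigma)$ yields $c$.

**Claim 2.** *If $i$ fits $c\in\mathcal C$, then $h_i=^*c$.*

Let $i$ be the number of $(j,\sigma)$. By the choice of the numbering,
$$content(\sigma)\subseteq h_i{\restriction}i\subseteq c\subseteq h_i .$$
If $h_i$ is finite, then so is $c$, and we are done. Otherwise, arbitrarily large $x$ pass (α). Each $\tau\in Seq(c_j)$ is examined in the test for every sufficiently large $x$. Hence $\sigma$ is stabilizing for $M$ on $c_j$, and $h_i=c_j$. Since $content(\sigma)\subseteq c\subseteq c_j$, both $c$ and $c_j$ have texts beginning with $\sigma$, and on both texts $M$ converges to $M(\sigma)$. As $M$ learns both concepts, $c=^*g_{M(\sigma)}=^*c_j=h_i$.

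By Claim 1 and Lemma 1, $N$ has all the required properties and converges, on every text for any $c\in\mathcal C$, to an index fitting $c$. By Claim 2, this index is correct. □

This completes the proof of the main theorem. Next we place the coinciding types between finite and behaviorally correct learning.

An *$a$-tell-tale* for $c$ in $\mathcal C$ is a finite set $T\subseteq c$ such that every $c'\in\mathcal C$ with $T\subseteq c'\subseteq c$ satisfies $c'=^ac$. The following characterization is Theorem 10 in [13], which refines a result of Baliga *et al.* [2]. We give a compact form of the argument in [13] and claim no new idea for it.

**Theorem 2.** *For all $\mathcal C\in\mathcal{IC}$: $\mathcal C\in Bc^*Txt$ iff every $c\in\mathcal C$ has a $*$-tell-tale. Moreover, if $\mathcal C\in BcTxt$, then every $c\in\mathcal C$ has a $0$-tell-tale.*

*Proof.* Necessity. Let $a\in\{0,*\}$, let $M$ $Bc^aTxt$-learn $\mathcal C$, and choose $\sigma$ for $c$ as in Proposition 1(2). Let $c'\in\mathcal C$ with $content(\sigma)\subseteq c'\subseteq c$. On a text for $c'$ beginning with $\sigma$, almost all hypotheses of $M$ are correct for both $c$ and $c'$. Since $=^a$ is an equivalence relation, $c'=^ac$. So $content(\sigma)$ is an $a$-tell-tale.

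Sufficiency. Let $(c_j)_{j\in\mathbb N}$ be an indexing of $\mathcal C$. For a non-empty finite set $F$ and $n\in\mathbb N$, let $d_{F,n}$ be the result of the following descent.

> Start with $d=\mathbb N$. For $j=0,\dots,n$ in turn, replace $d$ by $c_j$ if $F\subseteq c_j$ and $c_j\subseteq d$.

Let $d^{\,x}_{F,n}$ be the result when the condition $c_j\subseteq d$ is replaced by the decidable condition $c_j{\restriction}x\subseteq d$. Only finitely many inclusions are involved, so $d^{\,x}_{F,n}=d_{F,n}$ for almost all $x$. Therefore the sets
$$h_{F,n}=F\cup\{x\mid x\in d^{\,x}_{F,n}\}$$
form a hypothesis space, and $h_{F,n}=^*d_{F,n}$. On input $t_n$, the learner guesses $h_{F,n}$ with $F=content(t_n)$.

Let $t$ be a text for $c=c_m$, and let $T$ be a $*$-tell-tale for $c$. For all large $n\ge m$, we have $T\subseteq F$, and every $c_j$ with $j<m$ that contains $F$ contains $c$. Then the descent arrives at $d=c$ in step $m$. Afterwards $d$ can only shrink, and it always contains $F$. Thus $d_{F,n}\in\mathcal C$ and $T\subseteq d_{F,n}\subseteq c$, which gives $h_{F,n}=^*d_{F,n}=^*c$. □

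In [13], the separation of $Lim^*Txt$ from $Bc^*Txt$ rests on the stage construction for Theorem 11. Claims 1 and 2 allow a direct argument. Our class is in the spirit of that construction and of Angluin's [1] example of tell-tales that cannot be enumerated. Let $(W_j)_{j\in\mathbb N}$ be the standard numbering of the recursively enumerable sets, and let $W_{j,s}$ be the finite part of $W_j$ enumerated within $s$ steps. We use Kleene's recursion theorem (cf. Rogers [16]): if the sets $S_j$ are recursively enumerable uniformly in $j$, then $W_j=S_j$ for some $j$.

**Theorem 3.** *$Fin^*Txt\subset Lim^*Txt\subset Bc^*Txt\subset\mathcal{IC}$. Moreover, $Fin^*Txt\not\subseteq BcTxt$.*

*Proof.* The inclusions hold by definition, and three of the separations are standard.

The class $\{\{0\},\mathbb N\}$ is in $LimTxt$. It is not in $Fin^*Txt$, since a finite learner commits itself on an initial segment of $0,0,\dots$, and this segment extends to a text for $\mathbb N$. In the class consisting of $\mathbb N$ and all finite concepts, $\mathbb N$ has no $*$-tell-tale, so this class is not in $Bc^*Txt$. The class consisting of $\mathbb N$ and all sets $\mathbb N\setminus\{k\}$ is $Fin^*Txt$-learned by always guessing $\mathbb N$. It is not in $BcTxt$, since $\mathbb N$ has no $0$-tell-tale in it.

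It remains to separate $Lim^*Txt$ from $Bc^*Txt$. For $j,r\in\mathbb N$, let $u_j=\{\langle j,2x\rangle\mid x\in\mathbb N\}$. Let $v_{j,r}$ consist of all $\langle j,2x\rangle$ with $x\le card(W_{j,r})$, together with the marker $\langle j,2s+1\rangle$ for the least $s$ with $card(W_{j,s})>card(W_{j,r})$, if there is such an $s$. These concepts form an indexable class $\mathcal C$.

Each $v_{j,r}$ is finite and hence its own tell-tale. A member of $\mathcal C$ properly contained in $u_j$ must be a $v_{j,r}$ without marker, which means $W_{j,r}=W_j$. So there is at most one such concept. One element of $u_j$ outside it forms a tell-tale for $u_j$, and if there is no such concept, $\emptyset$ does. By Theorem 2, $\mathcal C\in Bc^*Txt$.

Suppose $\mathcal C\in Lim^*Txt$, and take $\mathcal H$ from the proof of Theorem 1. The relation "$k$ does not fit $u_j$" is recursively enumerable. By the recursion theorem, there is a $j$ with
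$$W_j=\{x\mid \text{no } k<x \text{ fits } u_j\}=\{0,\dots,i\},$$
where $i$ is the least index fitting $u_j$ (cf. Claim 1). Choose $r$ with $W_{j,r}=W_j$. Then $u_j{\restriction}i\subseteq v_{j,r}\subseteq u_j$, so $i$ fits $v_{j,r}$ as well. Claim 2 gives $v_{j,r}=^*h_i=^*u_j$. But $v_{j,r}$ is finite and $u_j$ is infinite, a contradiction. □

Theorems 1 and 3 together give
$$Fin^*Txt\subset Sdr^*Txt=Consv^*Txt=Lim^*Txt\subset Bc^*Txt\subset\mathcal{IC}.$$
Each of these five learning types contains $Fin^*Txt$, while its anomaly-free version is contained in $BcTxt$. So each properly extends its anomaly-free version.

### 3.2 The Case of a Fixed Bound on the Number of Anomalies

For $a\in\mathbb N$, the analogue of Theorem 1 fails, but $Sdr^aTxt=c\text{-}Consv^aTxt$ still holds. In [13], this is obtained from Lemma 1 and Theorems 5, 22 and 23. Here one modification of $\mathcal H$ gives both inclusions. As in Theorem 5 of [13], we intersect each hypothesis with the guess of the given learner.

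**Theorem 4.** *Let $a\in\mathbb N$. Every class in $Sdr^aTxt\cup c\text{-}Consv^aTxt$ is $Lim^aTxt$-learnable by a total IIM that is simultaneously set-driven, consistent and conservative. In particular, $Sdr^aTxt=c\text{-}Sdr^aTxt=c\text{-}Consv^aTxt$.*

*Proof.* Let $M$ $Lim^aTxt$-learn $\mathcal C$ with respect to $(g_e)_{e\in\mathbb N}$, where $M$ is set-driven, or consistent and conservative. Define $h_i$ as in the proof of Theorem 1, and let $i$ be the number of $(j,\sigma)$. If $content(\sigma)\subseteq c_j$ and $M(\sigma)$ is a number $e$, put
$$h'_i=content(\sigma)\cup(h_i\cap g_e).$$
Otherwise, put $h'_i=content(\sigma)$. Fitting now refers to the hypothesis space $(h'_i)_{i\in\mathbb N}$. By Lemma 1, it suffices to verify the analogues of the two claims.

**Claim 1.** *Every non-empty finite set and every $c\in\mathcal C$ equals some $h'_i$.*

Finite sets are obtained as before. For $c=c_j$, take a stabilizing sequence for $M$ on $c$. The output of $M$ on it is a number $e$ with $g_e=^ac$. Append the finitely many elements of $c\setminus g_e$. The resulting sequence $\sigma$ is still stabilizing, with output $e$. So $(j,\sigma)$ yields $h_i=c$ and $h'_i=content(\sigma)\cup(c\cap g_e)=c$.

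**Claim 2.** *If $i$ fits $c\in\mathcal C$, then $h'_i=^ac$.*

Let $i$ be the number of $(j,\sigma)$. As before, $content(\sigma)\subseteq c\subseteq h'_i$. If $h'_i=content(\sigma)$, then $h'_i=c$. Otherwise, $content(\sigma)\subseteq c_j$, the output $e=M(\sigma)$ is a number, and
$$h'_i\triangle c=h'_i\setminus c\subseteq g_e\setminus c .$$
Let $t$ be a text for $c$ beginning with $\sigma$. It is enough to show that $M$ converges to $e$ on $t$, for then $g_e=^ac$.

*Case 1. $M$ is consistent and conservative.*

By consistency, $content(\sigma)\subseteq g_e$, and so $c\subseteq h'_i\subseteq g_e$. Being conservative, $M$ never abandons $e$ on $t$.

*Case 2. $M$ is set-driven.*

Let $t_y$ extend $\sigma$, and put $V=content(t_y)\setminus content(\sigma)$. If $V=\emptyset$, then $M(t_y)=e$. Otherwise, $V\subseteq h_i\setminus content(\sigma)\subseteq c_j$, and so $x=\max V$ passes (α). A repetition-free listing $\tau$ of $V$ lies in $Seq(c_j{\restriction}x)$ and has length at most $x+1$. Hence $M(t_y)=M(\sigma\diamond\tau)=e$. □

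## 4 Conclusions

One rule, outputting the least fitting index, learns every class in $Lim^*Txt$ and every class in $Sdr^aTxt$ once the hypothesis space is chosen suitably. Set-drivenness, consistency, conservativeness and convergence come from the rule. Correctness comes from the hypothesis space. The results of [13] on class preserving hypothesis spaces, on the hierarchies for bounded anomalies and on learning from informant are separate matters and have not been reproved here.

The proof also shows why finitely many anomalies make the three requirements harmless. A wrong guess at a stabilizing sequence yields a finite hypothesis, and a finite hypothesis is correct for every target it contains. In fact, the proof of Theorem 1 uses only that $=^*$ is an equivalence relation under which all finite concepts are equivalent. The theorem therefore holds for every notion of correctness with these two properties (cf. Cipriani *et al.* [7] for learning up to an equivalence relation).
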